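# Quantum Dimension Reduction for Monte Carlo Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulation steps a quantum computer needs to estimate the expected value of a function of the state of a Markov chain at time-step $d$. The answer is expressed through the quantities $C(i)$ that govern Kahalé's randomized dimension reduction method, where $C(i)$ is the variance of the conditional expectation of the output $i$ steps before the end. Given bounds $C(i)\le\nu_i$, we construct an unbiased estimator with variance $\epsilon^2$ that uses $O(d+\epsilon^{-1}\sum_i\sqrt{\nu_i})$ queries to the transition functions. We prove that this is optimal, up to an absolute constant, for every $d$, $\epsilon$ and non-increasing sequence $(\nu_i)$. If only $\sum_i\sqrt{C(i)}$ is bounded in advance, the second term grows by a factor of order $\sqrt{\ln d}$, which is also optimal. No coupling, reversibility or continuity is assumed. We show in addition that randomized dimension reduction is optimal among all classical algorithms.

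## 1 Introduction

A long simulation is often run in order to observe one quantity at its end, such as the length of a queue at closing time or the volatility of an index at a distant date. Consider a chain $X_{k+1}=g_k(X_k,Y_k)$, $0\le k\le d-1$, with deterministic $X_0$ and independent $Y_k$'s. The quantity of interest is $\mu=E(g(X_d))$. Number the driving variables backwards by setting $U_i=Y_{d-i}$, write $g(X_d)=f(U)$, and let
$$C(i)=\mathrm{Var}(E(f(U)\mid U_{i+1},\dots,U_d))=\mathrm{Var}(E(g(X_d)\mid X_{d-i})).$$

Standard Monte Carlo simulates about $dC(0)\epsilon^{-2}$ steps to reach variance $\epsilon^2$. Kahalé (2020) lowers this cost by redrawing, at each iteration, only a random number of the final steps. His randomized dimension reduction (RDR) algorithm costs at most $d+R\epsilon^{-2}$, where $R$ is determined by the $C(i)$'s and is bounded independently of $d$ when they decay fast enough.

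Quantum mean estimation acts on the other factor. Following Brassard et al. (2002) and Montanaro (2015), Kothari and O'Donnell (2023) estimate the mean of a sampler with standard deviation $\sigma$ using $O(1+\sigma/\epsilon)$ calls to the sampler and its inverse. Each call, however, runs all $d$ steps. Taking a whole RDR run as the sampler gives a cost of order $d+\sqrt{dR}/\epsilon$, in which the horizon still multiplies the precision.

This paper asks what the $C(i)$'s imply about the cost of quantum estimation, and gives the answer up to an absolute constant. Over the chains with $C(i)\le\nu_i$, the optimal numbers of classical and quantum queries are, respectively,
$$\Theta\Big(d+\frac1{\epsilon^{2}}\Big(\sum_{i=0}^{d-1}\sqrt{\frac{\nu_i}{i+1}}\Big)^2\Big)\qquad\text{and}\qquad\Theta\Big(d+\frac1{\epsilon}\sum_{i=0}^{d-1}\sqrt{\nu_i}\Big).\tag{1.1}$$
The classical upper bound is Kahalé's. To our knowledge, the other three bounds are new.

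Several quantum methods address related problems. An et al. (2021) accelerate the multilevel method of Giles (2008) by applying quantum mean estimation to each level. Sun, Wang and Blanchet (2026) and Neuman (2026) use this approach for nested expectations and for option pricing. Multilevel methods need cheap pathwise approximations of $f(U)$, and small $C(i)$'s do not provide them. Quantum walks speed up stationary computations for reversible chains (Szegedy 2004, Montanaro 2015) and for some nonreversible ones (Claudon, Piquemal and Monmarché 2025), but they use more than a forward simulator. For quantum Gibbs samplers with detailed balance, Jiang, Leng and Lin (2026) pay the mixing time only once, and their estimator converges at the classical rate.

Our algorithm replaces the random number of redrawn steps by a superposition. It performs a quantum walk that undoes and redoes steps of a single coherent simulation, and applies a phase depending on $f$ whenever the last step is reached. The key observation is that the martingale $E(f(U)\mid U_{i+1},\dots,U_d)$ gives an exact steady state of this walk. The squared norm of that state is controlled by $\sum_i\sqrt{C(i)}$, and the walk returns a phase that depends on the chain only through $\mu$.

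The tools come from earlier work. The phase at the last step is that of Kothari and O'Donnell (2023). Weighted quantum walks on networks, trees and computation paths are used by Belovs (2013), Montanaro (2018) and Jeffery (2022). The passage from a steady state to a circuit is the transducer technique of Belovs, Jeffery and Yolcu (2024). Cornelissen, Apers and Gribling (2026) combine transducers with mean estimation for the stationary distribution of a reversible chain.

The main consequences of our results are the following.

1. If $C(i)$ decays geometrically, $O(d+\epsilon^{-1})$ queries suffice. The chain may be time-varying, $g$ may be discontinuous, and the steps may be quantum channels.
2. The quantum cost is not the square root of the classical one. For $\nu_i=(i+1)^\gamma$, the coefficient of $\epsilon^{-2}$ in (1.1) is bounded in $d$ when $\gamma<-1$. The coefficient of $\epsilon^{-1}$ is bounded only when $\gamma<-2$.
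3. Not knowing the shape of the sequence $(C(i))$ costs a factor of exact order $\sqrt{\ln d}$.

§2 describes and analyses the algorithm, and §3 proves its optimality. §4 contains applications. §5 gives a version in which the steps are called according to a fixed schedule, and §6 makes a comparison with multilevel methods. §7 concludes. The longer proofs are in the appendix. Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ are absolute. We have not tried to make them small.

## 2 The quantum dimension reduction algorithm

### 2.1 The model

The state space and the ranges of the $Y_k$'s are finite. The algorithm knows $X_0$, $g$ and the laws of the $Y_k$'s. A classical query returns $g_k(x,y)$ for arguments chosen by the algorithm. A quantum query applies the standard oracle
$$|k,x,y,z\rangle\mapsto|k,x,y,z\oplus g_k(x,y)\rangle.\tag{2.1}$$
Operations that do not depend on the $g_k$'s are not counted. We call *step $i$* the transition that consumes $U_i$, so that the steps are executed in the order $d,d-1,\dots,1$.

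Our upper bounds hold for a more general object, which we call a *simulator*. It has finite-dimensional registers $R_1,\dots,R_d$, each with a blank state $|0\rangle$. Let $\mathcal H_i$ be the state space of $R_{i+1},\dots,R_d$, with $\mathcal H_d=\mathbb C$. We identify $\mathcal H_i$ with the subspace of $\mathcal H_0$ in which $R_1,\dots,R_i$ are blank.

Step $i$ is a unitary $A_i$ on $\mathcal H_{i-1}$. It defines an isometry $V_i:\mathcal H_i\to\mathcal H_{i-1}$ by $V_i\xi=A_i(|0\rangle\otimes\xi)$. A query applies $\sum_{i=0}^d|i\rangle\langle i|\otimes A_i$ or its inverse, where $A_0=I$. The output is the result of measuring a known Hermitian operator $M$ on $\mathcal H_0$. Set
$$\psi_d=1,\qquad\psi_{i-1}=V_i\psi_i,\qquad M_0=M,\qquad M_i=V_i^*M_{i-1}V_i.$$
The mean $\mu=\langle\psi_i,M_i\psi_i\rangle$ does not depend on $i$. Define
$$C(i)=\|(M_i-\mu)\psi_i\|^2.$$
For every real $a$,
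$$V_i^*(M_{i-1}-a)\psi_{i-1}=(M_i-a)\psi_i.\tag{2.2}$$
Hence $(C(i))$ is non-increasing, and $C(d)=0$.

A Markov chain gives a simulator in which $R_i$ holds $(U_i,X_{d-i+1})$. The unitary $A_i$ prepares $\sum_u\sqrt{\mathbb P(U_i=u)}\,|u\rangle$ and then writes the new state by means of (2.1). One call to (2.1) implements one simulator query. If $M$ is multiplication by $g(X_d)$, then by induction $M_i$ is multiplication by $E(g(X_d)\mid X_{d-i})$. The two definitions of $C(i)$ therefore agree.

### 2.2 The algorithm description

For a vector $q=(q_0,\dots,q_{d-1})$ with positive components, let
$$Q(q)=\Big(\sum_{i=0}^{d-1}q_i\Big)\Big(\sum_{i=0}^{d-1}\frac{C(i)}{q_i}\Big).$$
The algorithm is given $q$ and a number $B>0$ such that $Q(q)\le B^2$. By the Cauchy–Schwarz inequality,
$$\sum_{i=0}^{d-1}\sqrt{C(i)}\le B.\tag{2.3}$$
We write $\iota=\sqrt{-1}$.

**The phase circuit.** This subroutine has three parameters: a reference value $a$, a scale $\eta>0$ and a precision $\kappa\ge1$. Set
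$$s=B/\eta,\qquad D=\min(d,\lfloor\kappa s\rfloor),\qquad K=\lceil\kappa^2(1+\kappa s)\rceil,$$
and define weights by $w_i=1+sq_i/\sum_jq_j$ for $i<D$ and $w_D=1$.

The circuit works in the direct sum of $K$ *slots*, each a copy of $\mathcal H_D$, and of the *junctions*
$$\mathcal J_0=\mathcal H_0,\qquad\mathcal J_i=\mathcal H_i\oplus\mathcal H_{i-1},\quad1\le i\le D.$$
This direct sum is stored in one copy of $R_1,\dots,R_d$, together with a label register that names the summand. The label initially names slot $0$. With $F=(M-a)/\eta$, let
$$J_0=(w_0+\iota F)(w_0-\iota F)^{-1}.$$
For $1\le i\le D$, let $J_i$ be the reflection of $\mathcal J_i$ that fixes the subspace
$$\{(\sqrt{w_i}\,\xi,\ \sqrt{w_{i-1}}\,V_i\xi):\xi\in\mathcal H_i\}\tag{2.4}$$
and negates its orthogonal complement. The circuit performs the following operations.

1. Undo the last $D$ steps by applying $A_1^*,\dots,A_D^*$.
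2. Apply a unitary on the slot labels that sends slot $0$ to the uniform superposition of the $K$ slots.
3. For $k=0,\dots,K-1$, apply $J_i$ to $\mathcal J_i$ for every $i$. Then, for every $i<D$, exchange the summand $\mathcal H_i$ of $\mathcal J_i$ with the summand $\mathcal H_i$ of $\mathcal J_{i+1}$. Also exchange the summand $\mathcal H_D$ of $\mathcal J_D$ with slot $k$.
4. Apply the inverse of operation 2.
5. Apply $A_D,\dots,A_1$.

We have $J_i=(I\oplus A_i)J_i^0(I\oplus A_i^*)$, where $J_i^0$ is the corresponding reflection for $A_i=I$. The operator $J_i^0$ only acts on the label and tests whether $R_i$ is blank. As the junctions are mutually orthogonal, two queries suffice to apply all the $J_i$'s. The exchanges are permutations of the labels. Thus the circuit is a unitary on the physical registers that makes $2D+2K$ queries, and so does its controlled version.

**The estimator.** A *test* prepares a control qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$, applies the controlled phase circuit with a fresh label register, and measures the Pauli operator $Y$ on the control. If the circuit multiplies its input by $e^{\iota\vartheta}$, the outcome is $\pm1$ with mean $\sin\vartheta$.

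Let $0<\epsilon\le B$ and $\lambda_j=(4/3)^j$, and let $n$ be the least non-negative integer with $\lambda_n\ge(B/\epsilon)^2$.

1. Run the simulator once and let $a_n$ be its output.
2. Prepare a fresh copy of $\psi_0$. All tests below act on this copy.
3. For $j=n$ down to $1$, perform $2j+1$ tests with $a=a_j$, $\eta=\epsilon\lambda_j$ and $\kappa=\lambda_j^{1/5}$. Set $a_{j-1}=a_j\pm\epsilon\lambda_j/4$, with the sign given by the majority of the outcomes.
4. Output $a_0$.

### 2.3 Performance analysis

Proposition 2.1 below shows that the phase circuit nearly preserves $\psi_0$ and multiplies it by a known function of $\mu$. Its cost bound does not involve $d$.

**Proposition 2.1.** *Let $m=(\mu-a)/\eta$. The phase circuit makes $O(\kappa^2+\kappa^3B/\eta)$ queries. It maps $\psi_0$ to a vector within distance $7/\kappa$ of $e^{2\iota\arctan m}\psi_0$, where $\psi_0$ carries the initial label.*

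Taking a median and then removing the bias by randomization gives our main upper bound.

**Theorem 2.1.** *Assume that $Q(q)\le B^2$. For every $\epsilon>0$, there is an estimator of $\mu$ with mean square error at most $\epsilon^2$ that always makes $O(d+B/\epsilon)$ queries. There is also an unbiased estimator with variance at most $\epsilon^2$ that makes $O(d+B/\epsilon)$ queries in expectation.*

The work-normalized variance of RDR is, within a factor of $2$,
$$\Big(\sum_iq_i\Big)\Big(\sum_i\frac{C(i)-C(i+1)}{q_i}\Big).$$
The quantum bound thus differs in two ways: $C(i)$ replaces the increment $C(i)-C(i+1)$, and a square root is taken.

### 2.4 Explicit weights

Corollary 2.1 below gives two choices of $q$. The second does not use the shape of the sequence $(C(i))$.

**Corollary 2.1.**

(a) *If $C(i)\le\nu_i$ for known positive numbers $\nu_0,\dots,\nu_{d-1}$, then Theorem 2.1 applies with $q_i=\sqrt{\nu_i}$ and $B=\sum_i\sqrt{\nu_i}$.*

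(b) *If $\sum_i\sqrt{C(i)}\le S$ for a known $S>0$, then it applies with $q_i=1/(i+1)$ and $B=S\sqrt{1+\ln d}$.*

*Proof.* Part (a) follows from the definition of $Q$. In (b), the monotonicity of $(C(i))$ gives $(i+1)\sqrt{C(i)}\le S$. Hence $\sum_i(i+1)C(i)\le S^2$, while $\sum_iq_i\le1+\ln d$. ∎

## 3 Optimality

For a class $\mathcal C$ of Markov chains with horizon $d$, consider the algorithms that have mean square error at most $\epsilon^2$ on every chain of $\mathcal C$. Let $T^{\rm qu}(\mathcal C,\epsilon)$ be the infimum, over quantum algorithms of this kind, of the worst-case expected number of calls to (2.1). Define $T^{\rm cl}(\mathcal C,\epsilon)$ similarly for classical randomized algorithms. The algorithms may be biased and adaptive, and may query states that they have not reached by simulation.

Theorem 3.1 below establishes (1.1).

**Theorem 3.1.** *Let $\nu_0\ge\dots\ge\nu_{d-1}>0$, and let $\mathcal C(\nu)$ be the class of chains with $C(i)\le\nu_i$ for all $i<d$. For every $\epsilon>0$,*
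$$T^{\rm qu}(\mathcal C(\nu),\epsilon)=\Theta\Big(d+\epsilon^{-1}\sum_{i=0}^{d-1}\sqrt{\nu_i}\Big),$$
$$T^{\rm cl}(\mathcal C(\nu),\epsilon)=\Theta\Big(d+\epsilon^{-2}\Big(\sum_{i=0}^{d-1}\sqrt{\frac{\nu_i}{i+1}}\Big)^2\Big).$$

Theorem 3.2 shows that the logarithmic factor in Corollary 2.1(b) cannot be removed by any algorithm, even one that tries to learn the $C(i)$'s. A similar factor arises in quantum search with unknown checking times (Ambainis, Kokainis and Vihrovs 2023).

**Theorem 3.2.** *Let $\mathcal D(S)$ be the class of chains with $\sum_i\sqrt{C(i)}\le S$. For all $S,\epsilon>0$,*
$$T^{\rm qu}(\mathcal D(S),\epsilon)=\Theta\big(d+\epsilon^{-1}S\sqrt{\ln(2d)}\big).$$

The table evaluates Theorem 3.1 for $d\ge2$, with the additive term $d$ omitted. In the first row $0<\rho<1$ and $\tau=1/(1-\rho)\le d$. In the other rows the constants depend on $\gamma$.

| $\nu_i$ | Classical | Quantum |
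|---|---|---|
| $\sigma^2\rho^{2i}$ | $\tau\sigma^2\epsilon^{-2}$ | $\tau\sigma\epsilon^{-1}$ |
| $(i+1)^\gamma$, $\gamma<-2$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| $(i+1)^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-1}\ln d$ |
| $(i+1)^\gamma$, $-2<\gamma<-1$ | $\epsilon^{-2}$ | $\epsilon^{-1}d^{1+\gamma/2}$ |
| $(i+1)^{-1}$ | $\epsilon^{-2}\ln^2d$ | $\epsilon^{-1}\sqrt d$ |
| $(i+1)^\gamma$, $-1<\gamma\le0$ | $\epsilon^{-2}d^{1+\gamma}$ | $\epsilon^{-1}d^{1+\gamma/2}$ |

The first row shows that, for general chains, there is no quantum saving in the memory length $\tau$.

## 4 Applications to Markov chains

### 4.1 Volatility and queueing models

Kahalé (2020, Propositions 4.2–4.4) proves that $C(i)$ decays geometrically, with constants independent of $d$, in three models. They are a threshold probability in the GARCH(1,1) model and, under exponential moment conditions, the expected length of a $G_t/D/1$ queue and the expected residual work in an $M_t/GI/1$ queue.

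These chains must be discretized before being run on finite registers. Consider any finite discretization whose driving variables are functions of the corresponding $U_i$'s, and whose output is within $\epsilon$ of $f(U)$ in $L^2$. Its mean differs from $\mu$ by at most $\epsilon$. Since conditional expectation is a contraction, each $\sqrt{C(i)}$ increases by at most $\epsilon$, which adds $O(d)$ queries. Corollary 2.1(a) then gives mean square error $O(\epsilon^2)$ with $O(d+\epsilon^{-1})$ queries to the discretized chain. Here the constants depend on the model parameters.

### 4.2 Homogeneous chains and quantum channels

Suppose that every step applies the same Markov kernel or, more generally, the same quantum channel. In the latter case, $A_i$ is a unitary dilation of the channel, and $R_i$ receives its output system and its environment.

Let $P$ denote the action of one step on observables, so that $M_i=P^iM$ for $i<d$. Let $\omega_k$ be the law, or density matrix, after $k$ steps, and let $\bar\omega$ be an invariant one. Proposition 4.1 below separates the burn-in time from the relaxation time.

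**Proposition 4.1.** *If $\omega_k\le\beta\bar\omega$ for $d/2\le k\le d$, then*
$$\sum_{i=0}^{d-1}\sqrt{C(i)}\le2\sqrt\beta\sum_{0\le i\le d/2}\mathrm{Std}_{\bar\omega}(P^iM).$$

*Proof.* For $i\le d/2$, $C(i)$ is the variance of $P^iM$ under $\omega_{d-i}$. For any real $c$, it is at most the mean of $(P^iM-c)^2$ under $\omega_{d-i}$. Hence $C(i)\le\beta\,\mathrm{Var}_{\bar\omega}(P^iM)$. By monotonicity, the indices $i>d/2$ contribute no more to the sum than the other indices. ∎

Assume that $\beta=O(1)$ and that $\mathrm{Std}_{\bar\omega}(P^iM)\le\sigma(1-1/\tau)^i$. The cost is then $O(d+\tau\sigma/\epsilon)$. Neither detailed balance nor access to the time-reversed kernel is needed.

For comparison, the bound of Jiang, Leng and Lin (2026) has the form $t_{\rm mix}+t_{\rm aut}\sigma^2/\epsilon^2$, where $t_{\rm aut}$ is an autocorrelation time. The resources differ: we keep the environments coherent and do not count the cost of applying functions of $M$.

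## 5 A deterministic schedule

The algorithm of §2 queries the index $i$ in superposition. To turn its query count into a running time, one needs quantum random access to the registers $R_i$. This section gives a version in which each call is a controlled $A_i$ or $A_i^*$ whose index is fixed in advance. Each step can then be a separate circuit wired to its own registers.

Choose *periods* $p_0,\dots,p_D$ that divide $K$, and keep $p_i$ copies of the junction $\mathcal J_i$. The copy number is part of the label, so one application of $J_i$ acts on all copies. In round $k$, apply $J_i$ only if $p_i$ divides $k$, and use copy $k\bmod p_i$ of $\mathcal J_i$ in the exchanges. Buffering of this kind is due to Belovs, Jeffery and Yolcu (2024, §7).

Our periods will be non-decreasing powers of $2$ with $p_0=1$. Round $k$ then applies the junctions up to $\max\{i:p_i\text{ divides }k\}$. This is the pattern of the deterministic schedule in Kahalé (2020, §5).

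**Theorem 5.1.** *Assume that $C(i)\le\nu_i$, where $\nu_0\ge\dots\ge\nu_{d-1}>0$ are known. Let $L=\lceil\log_2(d+1)\rceil$ and*
$$B'=\Big(\sum_{l=0}^{L-1}2^{l/2}\,\nu_{2^l-1}^{1/4}\Big)^2.$$
*The conclusions of Theorem 2.1 hold with $O(d+B'/\epsilon)$ calls whose indices are classical. Furthermore,*
$$\sum_i\sqrt{\nu_i}\le B'\le2L\sum_i\sqrt{\nu_i}.\tag{5.1}$$

In every row of the table in §3 except $\gamma=-2$, the sum defining $B'$ is within a constant factor of its largest term. In those cases $B'=O(\sum_i\sqrt{\nu_i})$, and the fixed schedule is optimal.

## 6 Comparison with quantum multilevel algorithms

Let $0=m_0<\dots<m_L=d$. Let $\phi_l$ be a function of $U_1,\dots,U_{m_l}$, with $\phi_0=0$ and $\phi_L=f(U)$, and put $v_l=\mathrm{Var}(\phi_l-\phi_{l-1})$. One sample of level $l$ costs about $m_l$ steps. With $n_l$ calls, quantum mean estimation has a standard error of order $\sqrt{v_l}/n_l$ on that level. If the errors are independent and unbiased, optimizing the $n_l$'s gives the cost
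$$\epsilon^{-1}\Big(\sum_{l=1}^L(m_l\sqrt{v_l})^{2/3}\Big)^{3/2}.\tag{6.1}$$
This is a favourable accounting of the level-by-level method, with no logarithmic overhead. Proposition 6.1 below shows that our coefficient of $\epsilon^{-1}$ is never larger.

**Proposition 6.1.** *We have $\sqrt{C(i)}\le\sum_{l:\,m_l>i}\sqrt{v_l}$. Consequently, $\sum_i\sqrt{C(i)}\le\sum_lm_l\sqrt{v_l}$.*

*Proof.* Condition the identity $f(U)=\sum_l(\phi_l-\phi_{l-1})$ on $U_{i+1},\dots,U_d$. The terms with $m_l\le i$ become constants, and each other term has standard deviation at most $\sqrt{v_l}$. The first claim follows from the triangle inequality, and the second by summing over $i$. ∎

When the terms $m_l\sqrt{v_l}$ are equal, we gain a factor of order at least $\sqrt L$ over (6.1). The gain can also be of order $d$.

**Example 6.1.** Let $X_0=1$ and $X_{k+1}=X_kY_k$, where $Y_k$ equals $-1$ with probability $1/4$ and $1$ otherwise. Let $g$ be the identity. Then $C(i)\le4^{-i}$, so $\sum_i\sqrt{C(i)}\le2$. For any choice of the $\phi_l$'s, however,
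$$v_L\ge E(\mathrm{Var}(f(U)\mid U_1,\dots,U_{d-1}))=3/4.$$
The coefficient of $\epsilon^{-1}$ is therefore of order at least $d$ in (6.1). It is of order $\sqrt d$ for quantum mean estimation applied to RDR, and of order $1$ for our algorithm.

## 7 Conclusion

The conditional variances $C(i)$ determine the worst-case query complexity of estimating a transient expectation, both classically and quantumly. RDR attains the classical optimum. The quantum optimum is attained by a walk along the steps of one coherent simulation, and is governed by $\sum_i\sqrt{C(i)}$.

We have not determined the exact complexity when the indices of the calls must be classical. Theorems 3.1 and 5.1 leave a gap of at most $O(\ln d)$ there, which occurs for $\nu_i=(i+1)^{-2}$.

## A Proof of Proposition 2.1

We prove a lemma that also covers the periods of §5. The circuit of §2 is the case $p_i=1$.

**Lemma A.1.** *Run the phase circuit with any depth $D\le d$, any $K\ge1$, any periods $p_i$ dividing $K$, and any weights $w_i\ge1$ with $w_D=1$. Set $e_i=w_i+C(i)/(\eta^2w_i)$ and $e_{-1}=0$. The distance between the image of $\psi_0$ and $e^{2\iota\arctan m}\psi_0$ is at most*
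$$\frac{2\sqrt{C(D)}}\eta+2\Big(\sum_{i=0}^D\frac{p_i}K(e_i+e_{i-1})\Big)^{1/2}.$$

*Proof.* Let $\varphi_i=(M_i-a)\psi_i/\eta$. Then
$$\langle\psi_i,\varphi_i\rangle=m,\qquad\|\varphi_i\|^2=m^2+C(i)/\eta^2,$$
and (2.2) gives $V_i^*\varphi_{i-1}=\varphi_i$. Define
$$x_i=\sqrt{w_i}\,\psi_i-\frac{\iota\varphi_i}{\sqrt{w_i}},\qquad y_i=\sqrt{w_i}\,\psi_i+\frac{\iota\varphi_i}{\sqrt{w_i}}.$$
Since $m$ is real and $w_i\ge1$,
$$\|x_i\|^2=\|y_i\|^2=w_i+\frac{m^2+C(i)/\eta^2}{w_i}\le(1+m^2)e_i.\tag{A.1}$$

As $\varphi_0=F\psi_0$, we have $J_0x_0=y_0$. For $1\le i\le D$, write
$$(x_i,y_{i-1})=(\sqrt{w_i}\,\psi_i,\sqrt{w_{i-1}}\,\psi_{i-1})+\iota\Big(-\frac{\varphi_i}{\sqrt{w_i}},\frac{\varphi_{i-1}}{\sqrt{w_{i-1}}}\Big).$$
The first term belongs to the subspace (2.4). The second is orthogonal to it because $V_i^*\varphi_{i-1}=\varphi_i$. Therefore
$$J_i(x_i,y_{i-1})=(y_i,x_{i-1}).\tag{A.2}$$

Put $z_0=x_0$ and $z_i=(x_i,y_{i-1})$ for $i\ge1$. Let $v$ be the vector that has $z_i/\sqrt K$ in every copy of $\mathcal J_i$ and vanishes on the slots. Let $W$ denote operations 2 to 4 of the phase circuit. We claim that
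$$W(x_D+v)=y_D+v,\tag{A.3}$$
where $x_D$ and $y_D$ are placed in slot $0$.

To see this, omit the common factor $K^{-1/2}$. After operation 2, every slot holds $x_D$. We argue by induction on the rounds. When $p_i$ divides $k$, all copies of $\mathcal J_i$ hold $z_i$ at the start of round $k$, and are mapped to $J_iz_i$. They then take part in the exchanges one at a time, during $p_i$ consecutive rounds.

Thus, in any round, each participating copy holds $J_iz_i$. By (A.2), for $i<D$ the exchange moves $y_i$ from $\mathcal J_i$ to $\mathcal J_{i+1}$ and moves $x_i$ in the other direction. It also moves $y_D$ to slot $k$ and $x_D$ to $\mathcal J_D$. Each participating copy is therefore restored to $z_i$. After $K$ rounds all copies are restored and all slots hold $y_D$. This proves (A.3).

Since $W$ is unitary, (A.3) implies that $\|Wx_D-y_D\|\le2\|v\|$. Let $r=\varphi_D-m\psi_D$, so that $\|r\|=\sqrt{C(D)}/\eta$. As $w_D=1$,
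$$x_D=(1-\iota m)\psi_D-\iota r,\qquad y_D=(1+\iota m)\psi_D+\iota r.$$
It follows that
$$\Big\|W\psi_D-\frac{1+\iota m}{1-\iota m}\psi_D\Big\|\le\frac{2\|r\|+2\|v\|}{\sqrt{1+m^2}}.$$
By (A.1), $\|v\|^2\le(1+m^2)\sum_i(p_i/K)(e_i+e_{i-1})$. Finally, operation 1 maps $\psi_0$ to $\psi_D$, and operation 5 is its inverse. ∎

We now prove the proposition. If $D=d$, then $C(D)=0$. Otherwise $D+1>\kappa s$, and (2.3) and monotonicity give $(D+1)\sqrt{C(D)}\le B$. In both cases $\sqrt{C(D)}/\eta\le1/\kappa$, and so $e_D\le2$. Moreover,
$$\sum_{i<D}w_i\le D+s,\qquad\sum_{i<D}\frac{C(i)}{\eta^2w_i}\le\frac{Q(q)}{\eta^2s}\le s.$$
Hence $\sum_{i=0}^De_i\le3(1+\kappa s)\le3K/\kappa^2$. By Lemma A.1, the error is at most $(2+2\sqrt6)/\kappa\le7/\kappa$. The number of queries is $2D+2K=O(\kappa^2+\kappa^3s)$. ∎

## B Proof of Theorem 2.1

By (2.3), $C(0)\le B^2$. If $\epsilon>B$, one sample suffices, so assume that $\epsilon\le B$.

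**Cost.** For $j\le n$, we have $\lambda_j^{1/2}\le2B/\epsilon$. By Proposition 2.1, the number of queries in a test of stage $j$ is
$$O\big(\lambda_j^{2/5}+\lambda_j^{-2/5}B/\epsilon\big)=O\big(\lambda_j^{-1/10}B/\epsilon\big).$$
As $\sum_j(2j+1)\lambda_j^{-1/10}$ converges, computing $a_0$ takes $2d+O(B/\epsilon)$ queries.

**Tail bound.** Consider first the ideal process, in which each phase circuit is replaced by multiplication by $e^{2\iota\arctan m}$. The registers then remain in the state $\psi_0$. Given $a_j$, the outcomes of stage $j$ are independent, with mean $2m/(1+m^2)$.

Suppose that $|a_j-\mu|\le\epsilon\lambda_j$, that is, $|m|\le1$. If $|m|\le1/2$, then $|a_{j-1}-\mu|\le\epsilon\lambda_{j-1}$ whatever the outcomes. If $|m|>1/2$, the same inequality holds provided that the majority has the sign of $m$. In that case each outcome has the sign of $m$ with probability at least $0.9$. The majority is thus wrong with probability at most $(2\sqrt{0.09})^{2j+1}=0.6^{2j+1}$. Also, by Chebyshev's inequality,
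$$\mathbb P(|a_n-\mu|>\epsilon\lambda_n)\le\frac{B^2}{\epsilon^2\lambda_n^2}\le\frac1{\lambda_n}.$$

To compare the real and ideal processes, defer all measurements and replace the circuits one at a time. Before each test, the ideal state is a product of $\psi_0$ and a state of the records, and distinct records are orthogonal. Each replacement in stage $k$ therefore changes the state by at most $7\lambda_k^{-1/5}$ in norm. The probability of an event changes by at most the sum of these amounts. Since $a_j$ is determined by the stages $k>j$, the real process satisfies, for $0\le j\le n$,
$$\mathbb P(|a_j-\mu|>\epsilon\lambda_j)\le\frac1{\lambda_n}+\sum_{k>j}\big(0.6^{2k+1}+7(2k+1)\lambda_k^{-1/5}\big)=O(\lambda_j^{-1/6}).$$

On every run, $|a_0-a_j|\le\sum_{k=1}^j\epsilon\lambda_k/4\le\epsilon\lambda_j$. For $2\le x\le2\lambda_n$, taking the largest $j$ with $2\lambda_j\le x$ gives
$$\mathbb P(|a_0-\mu|>x\epsilon)=O(x^{-1/6}).\tag{B.1}$$
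For $x>2\lambda_n$, the event in (B.1) implies that $|a_n-\mu|>x\epsilon/2$, which has probability at most $4\lambda_n/x^2\le2/x$. Thus (B.1) holds for all $x\ge2$.

**Mean square error.** Let $Z$ be the median of $25$ independent copies of $a_0$. If $|Z-\mu|>x\epsilon$, then at least $13$ copies satisfy the same inequality. Hence $\mathbb P(|Z-\mu|>x\epsilon)=O(x^{-13/6})$, and $E((Z-\mu)^2)=O(\epsilon^2)$. Dividing $\epsilon$ by a constant proves the first assertion.

**Unbiasedness.** We use randomized telescoping (Rhee and Glynn 2015), as Sidford and Zhang (2023) do for quantum mean estimation. For $k\ge0$, let $Z_k$ have mean square error at most $4^{-k}\epsilon^2$ and cost $O(d+2^kB/\epsilon)$. Draw $N\ge1$ independently, with $\alpha_k=\mathbb P(N=k)$ proportional to $2^{-3k/2}$, and output
$$Z_0+\frac{Z_N-Z_{N-1}}{\alpha_N}.$$
The second term has second moment at most $\sum_k9\cdot4^{-k}\epsilon^2/\alpha_k=O(\epsilon^2)$. The mean of the output is
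$$E(Z_0)+\sum_{k\ge1}E(Z_k-Z_{k-1})=\mu.$$
The expected cost is $O(d+B/\epsilon)$ because $\sum_k2^k\alpha_k$ is finite. Rescaling $\epsilon$ completes the proof. ∎

## C Proofs of Theorems 3.1 and 3.2

The quantum upper bounds follow from Corollary 2.1.

For the classical upper bound, we use Corollary 2.1 and Proposition D.1 of Kahalé (2020), together with the monotonicity of his function $R$. They show that RDR with $q_i=\sqrt{\nu_i/((i+1)\nu_0)}$ is unbiased and reaches variance $\epsilon^2$ with an expected number of steps at most
$$d+8\epsilon^{-2}\Big(\sum_i\sqrt{\nu_i}\,(\sqrt{i+1}-\sqrt i)\Big)^2.$$
This suffices, since $\sqrt{i+1}-\sqrt i\le(i+1)^{-1/2}$.

### C.1 Parity chains

Fix disjoint intervals $I_l\subseteq\{1,\dots,d\}$, integers $N_l\ge1$ and heights $h_l\ge0$. The unknown input consists of bits $z_{l,u,i}$, for $1\le u\le N_l$ and $i\in I_l$. The bits with given $(l,u)$ form a *string* of length $|I_l|$, whose parity is denoted by $b_{l,u}$.

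The step $\max I_l$, which is the first executed step of $I_l$, draws $u_l$ uniformly in $\{1,\dots,N_l\}$. All other driving variables are constant. The state records each $u_l$ drawn so far and one running parity for each $l$. Step $i\in I_l$ adds $z_{l,u_l,i}$ to the $l$-th parity, and the steps outside the intervals do nothing. The output is $f=\sum_lh_lb_{l,u_l}$. Thus
$$C(i)=\sum_{l:\,\max I_l>i}h_l^2\,\mathrm{Var}(b_{l,u_l}).\tag{C.1}$$

Only the transition functions depend on $z$. Each value $g_k(x,y)$ depends on at most one bit, whose address is determined by $(k,x,y)$. A query to the chain can therefore be simulated by two bit queries.

For a vector of angles $\theta=(\theta_l)$, let $\mathbb P_\theta$ be the following law of the input. The strings are independent, $b_{l,u}=1$ with probability $\sin^2\theta_l$, and each string is uniform given its parity. The proof of the next lemma is a commutator form of the adversary method (Ambainis 2002; Høyer, Lee and Špalek 2007).

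**Lemma C.1.** *Let an algorithm make at most $T$ bit queries, and let $\Delta$ be the absolute difference between its acceptance probabilities under $\mathbb P_\theta$ and $\mathbb P_{\theta'}$.*

(a) *If the algorithm is quantum, then $\Delta\le2T\max_l|\theta_l-\theta'_l|/|I_l|$.*

(b) *If it is classical and all angles lie in $[\pi/8,3\pi/8]$, then $\Delta^2\le4T\max_l(\theta_l-\theta'_l)^2/|I_l|$.*

*Proof.* (a) Defer the measurements, and keep the input in an additional quantum register, written in the Hadamard basis. A query then flips one qubit of this register, or none, under the control of the algorithm's registers.

For a string of length $c$, the uniform superpositions of the even and of the odd strings become
$$\chi_{\rm e}=\frac{|0^c\rangle+|1^c\rangle}{\sqrt2},\qquad\chi_{\rm o}=\frac{|0^c\rangle-|1^c\rangle}{\sqrt2}.$$
For $t\in\{0,1\}^c$ with Hamming weight $|t|$ and complement $\bar t$, define
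$$G|t\rangle=(1-2|t|/c)\,|\bar t\rangle.$$
The matrix $G$ is real and antisymmetric, with $G\chi_{\rm e}=-\chi_{\rm o}$ and $G\chi_{\rm o}=\chi_{\rm e}$. Hence
$$e^{\vartheta G}\chi_{\rm e}=\cos\vartheta\,\chi_{\rm e}-\sin\vartheta\,\chi_{\rm o}.$$
Flipping one qubit commutes with complementation and changes $|t|$ by $1$. The commutator of $G$ with such a flip therefore has norm $2/c$.

Let $G_{l,u}$ be this operator on string $(l,u)$. Running the algorithm with the input register in the state $\chi_\theta=\bigotimes_{l,u}e^{\theta_lG_{l,u}}\chi_{\rm e}$ gives the same output law as drawing the input from $\mathbb P_\theta$. Furthermore, $\chi_{\theta'}=e^\Gamma\chi_\theta$, where $\Gamma=\sum_{l,u}(\theta'_l-\theta_l)G_{l,u}$.

Let $\mathcal O$ be the query operator. The commutator $[\Gamma,\mathcal O]$ is block diagonal in the queried address, and only one string contributes to each block. Thus
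$$\|[e^\Gamma,\mathcal O]\|\le\|[\Gamma,\mathcal O]\|\le2\max_l|\theta_l-\theta'_l|/|I_l|,$$
where the first inequality holds because $\Gamma$ is anti-Hermitian. All other operations of the algorithm commute with $e^\Gamma$. Moving $e^\Gamma$ from the start of the computation to its end therefore changes the final state by at most $T\|[\Gamma,\mathcal O]\|$. At the end, $e^\Gamma$ acts on the input register only and does not affect the output law.

(b) We may assume that no bit is read twice. Given the past, a bit that is not the last unread bit of its string is uniform under both laws. The last bit reveals the parity, and contributes to the relative entropy of the transcripts at most
$$\frac{(\sin^2\theta_l-\sin^2\theta'_l)^2}{\sin^2\theta'_l\cos^2\theta'_l}\le8(\theta_l-\theta'_l)^2.$$
The total length of the completely read strings is at most $T$. The claim follows from the chain rule and Pinsker's inequality. ∎

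Now take an algorithm with mean square error at most $\epsilon^2$ and expected cost at most $T$ on the class under study. Stop it, with output $0$, if it tries to exceed $100T$ queries. The truncated algorithm makes at most $200T$ bit queries on any parity chain. By Markov's inequality, on each chain of the class its error is at most $10\epsilon$ with probability at least $0.98$.

Take first the single interval $\{1,\dots,d\}$, with $N_0=1$ and $h_0=30\epsilon$. All $C(i)$'s vanish, so these chains belong to every class considered. The angles $0$ and $\pi/2$ give the means $0$ and $30\epsilon$, which the algorithm distinguishes. Lemma C.1(a) yields
$$T=\Omega(d).\tag{C.2}$$
This bound also holds for classical algorithms.

### C.2 Proof of the lower bounds in Theorem 3.1

Let $L=\lfloor\log_2(d+1)\rfloor$. For $0\le l<L$, set
$$I_l=\{2^l,\dots,2^{l+1}-1\},\qquad\sigma_l=\sqrt{\nu_{2^{l+1}-2}},\qquad h_l=\sigma_l-\sigma_{l+1},$$
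with $\sigma_L=0$. If $l$ is the least index with $\max I_l>i$, then (C.1) gives
$$C(i)\le\sum_{j\ge l}h_j^2\le\sigma_l^2\le\nu_i.$$
If there is no such index, then $C(i)=0$. Every input thus gives a chain of $\mathcal C(\nu)$.

Put $S=\sum_i\sqrt{\nu_i}$ and $S'=\sum_i\sqrt{\nu_i/(i+1)}$. The ranges $2^{l+1}-2\le i\le2^{l+2}-3$, for $0\le l<L$, cover $\{0,\dots,d-1\}$. Hence $S\le2\sum_l2^l\sigma_l$ and $S'\le2\sum_l2^{l/2}\sigma_l$. Summation by parts gives
$$\sum_l2^lh_l\ge\frac12\sum_l2^l\sigma_l\ge\frac S4,\qquad\sum_l2^{l/2}h_l\ge\frac14\sum_l2^{l/2}\sigma_l\ge\frac{S'}8.\tag{C.3}$$

Suppose that numbers $\delta_l\in[0,\pi/8]$ satisfy $\sum_lh_l\delta_l\ge25\epsilon$. Take $\theta_l=\pi/4+\delta_l$ and $\theta'_l=\pi/4-\delta_l$. The averages of $\mu$ under the two laws differ by $\sum_lh_l\sin2\delta_l\ge25\epsilon$. Choose the $N_l$'s so large that, under each law, $\mu$ is within $\epsilon$ of its average with probability at least $0.99$. Comparing the estimate with the midpoint of the two averages then gives $\Delta\ge0.94$.

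In the quantum case, by (C.2), we may assume that $S/\epsilon\ge300d$. By (C.3), the choice $\delta_l=100\epsilon2^l/S$ is admissible. Lemma C.1(a) gives $T=\Omega(S/\epsilon)$.

In the classical case, we may similarly assume that $S'/\epsilon\ge600\sqrt d$. The choice $\delta_l=200\epsilon2^{l/2}/S'$ is admissible. Lemma C.1(b) gives $T=\Omega(S'^2/\epsilon^2)$. ∎

### C.3 Proof of the lower bound in Theorem 3.2

Let $x=S/(600\epsilon)$. If $x\le\sqrt d$, the bound follows from (C.2). Otherwise, keep the intervals $I_l$ of §C.2 with $2^l\le\sqrt d$. There are $\Omega(\ln(2d))$ of them. Set
$$N_l=\lfloor x^2/4^l\rfloor\ge1,\qquad h_l=30\epsilon N_l,\qquad H=\sum_l4^lN_l.$$
Then $H=\Omega(x^2\ln(2d))$. Take $\theta'_l=0$ and $\theta_l=\arcsin(2^l/\sqrt H)$.

Under $\mathbb P_{\theta'}$, the output $f$ is identically zero. Under $\mathbb P_\theta$, let $k_l$ be the number of odd strings of level $l$, and let $k=\sum_lk_l$. The variable $k$ is a sum of independent indicators and has mean $1$. Hence
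$$\mathbb P_\theta(1\le k\le10)\ge1-e^{-1}-1/11>1/2.$$
On this event, $\mu=30\epsilon k\ge30\epsilon$. Moreover, by (C.1),
$$\sum_i\sqrt{C(i)}\le\sum_l2^{l+1}h_l\sqrt{k_l/N_l}\le60\epsilon x\sum_l\sqrt{k_l}\le S,$$
so the chain belongs to $\mathcal D(S)$.

Accept when the estimate exceeds $15\epsilon$. The acceptance probability is at most $0.02$ under $\mathbb P_{\theta'}$ and at least $0.49$ under $\mathbb P_\theta$. As $\theta_l/|I_l|\le\pi/(2\sqrt H)$, Lemma C.1(a) gives $T=\Omega(\sqrt H)$. Together with (C.2), this proves the theorem. ∎

## D Proof of Theorem 5.1

Write $\tilde\nu_l=\nu_{2^l-1}$. By monotonicity,
$$\sum_i\sqrt{\nu_i}\le\sum_{l<L}2^l\sqrt{\tilde\nu_l}\le2\sum_i\sqrt{\nu_i}.$$
Expanding the square in $B'$ and using the Cauchy–Schwarz inequality gives (5.1).

For $1\le l\le L$, merge steps $2^{l-1},\dots,\min(2^l-1,d)$ into one step. The merged simulator has $L$ steps, and its $l$-th conditional variance is at most $\tilde\nu_l$. Its junction $J_l$ costs at most $2^l$ calls to the original steps.

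Given $a$, $\eta$ and $\kappa$, put $s=B'/\eta$. Let $D$ be the least integer in $[0,L]$ with $2^D\ge\kappa s$, or $D=L$ if there is none. Then $2^D\le1+2\kappa s$. If $D<L$, then $\sqrt{\tilde\nu_D}/\eta\le s2^{-D}\le1/\kappa$. If $D=L$, the conditional variance at depth $D$ is zero. Set
$$w_l=1+\sqrt{\tilde\nu_l}/\eta\quad(l<D),\qquad w_D=1,\qquad w_{-1}=w_0.$$
The weights are non-increasing and $e_l\le2w_l$. Therefore $e_l+e_{l-1}\le4w_{l-1}$ for $0\le l\le D$.

Let $\Lambda=\sum_{l=0}^D\sqrt{2^lw_{l-1}}$. Using $\sqrt{1+y}\le1+\sqrt y$, we obtain
$$\Lambda^2=O(2^D+s)=O(1+\kappa s).$$
The number $\kappa^2\Lambda\sqrt{w_{l-1}/2^l}$ is at least $1$ and is non-increasing in $l$. Round it up to a power of $2$, denoted by $n_l$. Take $K=n_0$ and $p_l=n_0/n_l$, so that $J_l$ is applied $n_l$ times. Then
$$\sum_{l=0}^D\frac{p_l}K(e_l+e_{l-1})\le\sum_{l=0}^D\frac{4w_{l-1}}{n_l}\le\frac4{\kappa^2},\qquad\sum_{l=0}^D2^ln_l\le2\kappa^2\Lambda^2.$$

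By Lemma A.1, the phase circuit has error at most $6/\kappa$. Including operations 1 and 5, it makes $O(\kappa^2+\kappa^3B'/\eta)$ calls. Thus Proposition 2.1 holds with $B'$ in place of $B$. Appendix B uses only that proposition and the inequality $C(0)\le B^2$, which holds for $B'$ by (5.1). ∎

## References

Ambainis, A. (2002). Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences* 64(4), 750–767.

Ambainis, A., Kokainis, M. and Vihrovs, J. (2023). Improved algorithm and lower bound for variable time quantum search. *Proceedings of TQC 2023*.

An, D., Linden, N., Liu, J.-P., Montanaro, A., Shao, C. and Wang, J. (2021). Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. *Quantum* 5, 481.

Belovs, A. (2013). Quantum walks and electric networks. arXiv:1302.3143.

Belovs, A., Jeffery, S. and Yolcu, D. (2024). Taming quantum time complexity. *Quantum* 8. arXiv:2311.15873.

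Brassard, G., Høyer, P., Mosca, M. and Tapp, A. (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 53–74.

Claudon, B., Piquemal, J.-P. and Monmarché, P. (2025). Quantum speedup for nonreversible Markov chains. arXiv:2501.05868.

Cornelissen, A., Apers, S. and Gribling, S. (2026). Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56(3), 607–617.

Høyer, P., Lee, T. and Špalek, R. (2007). Negative weights make adversaries stronger. *Proceedings of STOC 2007*, 526–535.

Jeffery, S. (2022). Quantum subroutine composition. arXiv:2209.14146.

Jiang, J., Leng, J. and Lin, L. (2026). Predicting properties of quantum thermal states from a single trajectory. arXiv:2602.12539.

Kahalé, N. (2020). Randomized dimension reduction for Monte Carlo simulations. *Management Science* 66(3), 1421–1439. Statement numbers refer to arXiv:1708.07466.

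Kothari, R. and O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *Proceedings of SODA 2023*. arXiv:2208.07544.

Montanaro, A. (2015). Quantum speedup of Monte Carlo methods. *Proceedings of the Royal Society A* 471, 20150301.

Montanaro, A. (2018). Quantum-walk speedup of backtracking algorithms. *Theory of Computing* 14(15), 1–24.

Neuman, E. (2026). Quantum estimation of Feynman–Kac functionals. arXiv:2612.20143.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5), 1026–1043.

Sidford, A. and Zhang, C. (2023). Quantum speedups for stochastic optimization. arXiv:2308.01582.

Sun, Y., Wang, G. and Blanchet, J. (2026). Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. *Proceedings of FOCS 2004*, 32–41.
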